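# The Expressive Cost of Orthogonal Attention, with Applications to Within-Head and Across-Head Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraining the query and key matrices of attention to Stiefel manifolds has been reported to improve transformers, most of all when each head is orthogonal within itself but not to the other heads. We quantify what such constraints cost in expressive power. The setting is a pre-norm softmax transformer with $L$ layers, $H\ge2$ heads of dimension $k\ge3$, width $d=Hk$, and LayerNorm or RMSNorm with trainable gains. Let the heads be mutually orthogonal in groups of $g$. If $L(2g-1)\le H$, the constraint is locally free: near almost every constrained model, each unconstrained model equals a constrained one up to a rotation of the residual stream. This threshold is sharp when $k>H$ (RMSNorm) or $k\ge5H+3$ (LayerNorm). Beyond it, almost no transformer can be approximated by constrained ones of the same shape, uniformly over all (unbounded) inputs. We also bound the width needed to realize every transformer exactly with the same $L,H,k$. Within-head orthogonality needs exactly $\lceil k/2\rceil$ spare dimensions, while across-head orthogonality needs between $d-k$ and $d$. The lower bounds rest on a stable identifiability theorem for deep transformers with distinct, active heads.

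## 1 Introduction

Orthogonal weights have long been used to stabilize deep networks, and they have recently been brought to attention. The relevant constraint set is the Stiefel manifold $\mathsf{St}(d,m):=\{X\in\mathbb R^{d\times m}:X^\top X=I\}$. Kong, Wang and Tao (2023) built a momentum optimizer on it and compared two constraints on the query and key matrices $Q_h,K_h\in\mathbb R^{d\times k}$ of a Vision Transformer (ViT):

$$\textbf{within heads: } Q_h,K_h\in\mathsf{St}(d,k);\qquad \textbf{across heads: } [Q_1\cdots Q_H],\,[K_1\cdots K_H]\in\mathsf{St}(d,Hk).$$

In their experiments the first constraint did better than the second, and even improved training accuracy over the unconstrained model.

This is puzzling, because the constraint looks severe. It forces all $k$ nonzero singular values of every $Q_hK_h^\top$ to equal one. The gain of the normalization layer has only $d$ entries, far too few to compensate. So which functions does an orthogonal transformer lose, and does it lose substantially more when its heads are orthogonal to each other?

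Our approach has two parts. We first show that the function computed by a deep transformer determines the score matrices of all its heads, up to one rotation shared by all layers. We then work out how many orthogonality constraints this rotation and the gains can absorb together. To interpolate between the two constraints above, we let heads be mutually orthogonal in groups of $g$. The findings are as follows.

1. **A threshold.** If $L(2g-1)\le H$, then near almost every constrained model the constraint removes no functions. Above the threshold, provided $k>H$ (RMSNorm) or $k\ge5H+3$ (LayerNorm), it removes almost all of them (Thm. 1). For such $k$, within-head orthogonality is locally free exactly when *the depth is at most the number of heads*. Across-head orthogonality never is.
2. **One layer.** For a single RMSNorm layer with $H+1\nmid k$, almost every model can be made orthogonal within heads (Thm. 2).
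3. **The price in width.** At any depth, realizing every transformer takes half a head of spare width under the within-head constraint. It takes nearly double the width under the across-head constraint (Thm. 3).
4. **The gap is typical.** For large $L$ and $H$, almost every within-head model needs nearly double the width to be uniformly approximated by across-head models of the same depth (Thm. 4).

For the ViT shape of Kong et al., $g=1$ is the only locally free choice, and it is the choice that did best in their experiments.

### 1.1 More on related work

**Orthogonality in attention.** Zhang et al. (2021) encouraged across-head orthogonality with a regularizer. Kong et al. (2023) imposed both variants exactly. Guerrero (2026) trains per-head Stiefel frames and notes that the across-head constraint on the weights is stronger. Zhang and Martens (2026) make the attention matrix itself orthogonal, which is a different constraint. Morrow (2026) observes that queries and keys can be made orthonormal if their singular values are kept as extra parameters. We add no such parameters. We know of no earlier comparison of the function classes of the two variants.

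**Symmetries and identifiability.** The role of the product $QK^\top$ is emphasized by Elhage et al. (2021), and rotations of the residual stream are used for compression by Ashkboos et al. (2024). Karbevski and Mijoski (2025) use changes of basis to remove query weights under simplifying assumptions. Tran et al. (2025) describe the symmetries of one multi-head layer, and Henry et al. (2025) treat deep attention without softmax. Our lower bounds need an identifiability result that allows softmax, depth, normalization, feed-forward blocks and limits.

**Techniques.** Recovering weights from poles is an idea of Fefferman (1994). Our upper bound on width is a variant of the dilation of Halmos (1950). The induction in Apdx. C is modeled on the Horace method (Alexander and Hirschowitz, 1995). Carlini et al. (2012) study the related problem of quadrics containing generic subspaces.

## 2 Orthogonal Transformers and Their Expressive Power

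Fix $L\ge1$, $H\ge2$ and $k\ge3$, and put $d:=Hk$ and $M:=LH$. In any width, let $\Pi$ be the identity (RMSNorm, $\delta:=0$) or the projector onto $\mathbf 1^\perp$ (LayerNorm, $\delta:=1$). For a fixed $\epsilon>0$, put $\phi(x):=\Pi x/\sqrt{|\Pi x|^2+\epsilon}$.

**Definition 1 (transformer).** A transformer of width $d'$ is a map $F$ on finite sequences $(x_t)$ in $\mathbb R^{d'}$, composed of $L$ layers with separate weights. Each layer performs

$$x_t\leftarrow x_t+b+\sum_{h=1}^H\sum_u p^h_{tu}\,V_hD\phi(x_u),\qquad\text{then}\qquad x_t\leftarrow x_t+f(\phi(x_t)),$$

where

$$p^h_{tu}=\operatorname{softmax}_u\big\langle Q_h^\top D\phi(x_t)+c_h,\;K_h^\top D\phi(x_u)\big\rangle .$$

Here $D$ is the diagonal gain, $Q_h,K_h\in\mathbb R^{d'\times k}$, $V_h$ is the combined value and output matrix, and $f$ is any continuous map. For $g\mid H$, the transformer is **$g$-orthogonal** if the heads of each layer are split into $n:=H/g$ groups $\Gamma$ of size $g$, and the concatenations $Q_\Gamma,K_\Gamma$ lie in $\mathsf{St}(d',gk)$.

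Thus $g=1$ is orthogonality within heads and $g=H$ is orthogonality across heads. The usual scale factors are absorbed in the weights, and the shift of LayerNorm in $b$, $c_h$ and $f$. Our constructions only compose $V_h$ and $f$ with linear maps, so they do not increase ranks or hidden sizes. All results also hold with a causal mask.

**Notation.** In width $d$, let $\mathcal V:=\operatorname{range}\Pi$ and $e:=\dim\mathcal V=d-\delta$. For each head put

$$\hat Q:=\Pi DQ,\qquad \hat K:=\Pi DK,\qquad \hat V:=VD\Pi,\qquad \beta:=\hat Kc,\qquad A:=\hat Q\hat K^\top .$$

We call $A$ the *score matrix*, and call the head *active* if $\hat V\ne0$. Heads are indexed by $(l,h)$ or by $i\le M$. "Almost every" refers to Lebesgue or Haar measure on the weights $(D,Q,K)$. The other weights are arbitrary, subject to all heads being active.

**Definition 2 (realization and approximation).** Let $F$ have width $d$. A *simulator with $s\ge\delta$ spare dimensions* is a map $RF'E$, where $F'$ has width $e+s$ and the same $L,H,k$ and normalization, and $E,R$ are linear maps applied to each token. It *realizes* $F$ if it equals $F$. A sequence of simulators *approximates* $F$ if it converges to $F$ uniformly over all inputs of length at most $2M+1$.

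Equal width corresponds to $s=\delta$, because LayerNorm already leaves one direction unused.

### 2.1 Orthogonality at equal width

Call a $g$-orthogonal model $\theta_0$ of width $d$ **regular** if, on a neighborhood of $\theta_0$ in the *unconstrained* weights, there is a smooth map $\theta\mapsto(\theta',O)$ with the following properties: $\theta_0\mapsto(\theta_0,I)$, the model $\theta'$ is $g$-orthogonal, $O$ is an orthogonal matrix, and $F_\theta=O^\top F_{\theta'}O$.

**Theorem 1 (The threshold).**

1. If $L(2g-1)\le H$, then almost every $g$-orthogonal transformer of width $d$ is regular.
2. If
$$L\big((2g-1)k-1-4\delta\big)\ge d-2\delta,\tag{1}$$
then almost no transformer of width $d$ can be approximated by $g$-orthogonal simulators of width $d$.

Condition (1) always holds for $g=H$. It also holds whenever $L(2g-1)>H$, provided $k>H$ (RMSNorm) or $k\ge5H+3$ (LayerNorm). *Proof is in Apdx. B and D.*

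**Corollary 1.** Let a loss depend differentiably on the weights, and only through the function computed by the transformer together with a trainable embedding and readout. Then a regular stationary point (or local minimum) of the constrained problem is a stationary point (or local minimum) of the unconstrained problem.

Indeed, $O$ can be absorbed in the embedding and readout. Near $\theta_0$, the unconstrained loss is then the constrained loss composed with a smooth map that fixes $\theta_0$.

For a single layer, the local statement has a global counterpart.

**Theorem 2 (One layer).** Assume RMSNorm, $L=1$ and $H+1\nmid k$. Then almost every transformer of width $d$ is realized by a $1$-orthogonal simulator of width $d$. Its queries can even be taken orthogonal across heads. *Proof is in Apdx. E.*

### 2.2 The price in width

Let $s^*(g)$ be the least $s$ such that every transformer of width $d$ is realized by a $g$-orthogonal simulator with $s$ spare dimensions.

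**Theorem 3 (Worst case).** For every depth $L$,
$$s^*(1)=\lceil k/2\rceil,\qquad (g-1)k\le s^*(g)\le gk.$$
*Proof is in Apdx. F.*

The large price of grouping is not caused by special weights or by insisting on exact equality.

**Theorem 4 (Typical case).** The following holds for almost every transformer of width $d$, and also for almost every $1$-orthogonal one. If it is approximated by $g$-orthogonal simulators with $s$ spare dimensions, then
$$s\ \ge\ gk\left(1-\sqrt{\frac1g+\frac{H}{2gL}+\frac1L+\frac3{gk}}\right).$$
For $g=H$ this reads $s\ge d\big(1-\sqrt{1/H+3/(2L)+3/d}\big)$. *Proof is in Apdx. B.*

### 2.3 Derivation via score matrices

**Preparation: it suffices to match scores.** Primes denote weights of the simulator.

**Lemma 1.** Let $E:\mathbb R^d\to\mathbb R^{d'}$ be an isometry with $\Pi E=E\Pi$. Suppose invertible gains $D'$ and matrices $Q',K'$ satisfy, for every head,
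$$E^\top A'E=A,\qquad \beta\in\operatorname{range}(E^\top\hat K').$$
Then the remaining weights can be chosen so that $F=E^\top F'E$. The second condition is automatic if $A$ has rank $k$.

*Proof.* Solve $E^\top\hat K'c'=\beta$, and put $b'=Eb$, $V'=EVDE^\top D'^{-1}$ and $f'=EfE^\top$. Since $\phi(Ex)=E\phi(x)$, every sublayer preserves the relation $x_t'=Ex_t$. If $A$ has rank $k$, then $\hat K$ and $E^\top\hat K'$ both have the same range as $A^\top$. ∎

**Step I: it is necessary to match scores.** A deep simulator might conceivably reach the same function by a quite different computation. Large inputs rule this out. Each sublayer adds a bounded increment, so on large inputs all layers see nearly the same normalized tokens. The network then acts like one layer with $M$ parallel heads.

**Theorem 5 (Stable identifiability).** Let $F$ have active heads and pairwise distinct score matrices $A_1,\dots,A_M$. Suppose simulators of a fixed width, with score matrices $A'_{\nu,i}$, approximate $F$ as $\nu\to\infty$. Then, along a subsequence and after relabeling the $M$ heads, there are isometries $J_\nu$ from $\mathcal V$ into the range of the simulator's $\Pi$ such that
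$$J_\nu^\top A'_{\nu,i}J_\nu\to A_i\qquad\text{for all }i.$$
If one simulator realizes $F$, then $J^\top A_i'J=A_i$ for a single such $J$. *Proof is in Apdx. A.*

**Step II: counting dimensions.** Let $\mathcal A(g,s)$ be the set of all tuples $(J^\top A'_iJ)_{i\le M}$, over such isometries $J$ and all $g$-orthogonal transformers of width $e+s$. Unconstrained score tuples form a set of dimension $Mk(2e-k)$.

**Lemma 2.** For $\delta\le s\le gk$, the closure of $\mathcal A(g,s)$ has dimension at most $Mk(2e-k)-\operatorname{def}(g,s)$, where
$$\operatorname{def}(g,s):=L\Big[n(gk-s)(gk-s+1)-H\tbinom{k+1}2-(e+s)\Big]-\tbinom e2-e(s-\delta).$$
*Proof is in Apdx. B.*

**Step III: absorbing the constraints.** To first order, the rotation supplies one symmetric matrix $X$ common to all layers, and the gains supply a diagonal matrix $\Delta_l$ for each layer. Counting alone does not show that these can meet all the constraints, since the constraints might be dependent.

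**Lemma 3.** Suppose $L(2g-1)\le H$, and write $Y_l:=X+\Delta_l$. For almost all $g$-orthogonal frames in $\mathbb R^d$, the linear map sending $(X,\Delta_1,\dots,\Delta_L)$ to the following list is surjective:
$$\begin{aligned}&Q_{lh}^\top Y_lQ_{lh}+K_{lh}^\top Y_lK_{lh}\in\operatorname{Sym}(k)&&\text{for all }l,h,\\ &Q_{lh}^\top Y_lQ_{lh'},\ \ K_{lh}^\top Y_lK_{lh'}\in\mathbb R^{k\times k}&&\text{for all }l\text{ and }h<h'\text{ in one group}.\end{aligned}\tag{2}$$
*Proof is in Apdx. C.*

## 3 Applications

### 3.1 How orthogonal should the heads of a ViT be?

Tab. 1 evaluates the theorems for the shape used by Kong et al. (2023) and for two shapes of Dosovitskiy et al. (2021), all with LayerNorm.

| Shape | $(L,H,k)$ | $d$ | Locally free $g$ | Width sufficient for $g=1$, all models | Width necessary for $g=H$, almost every model | Width necessary for $g=H$, worst case |
|---|---|---|---|---|---|---|
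| Kong et al. | (7, 12, 32) | 384 | 1 only | 399 | 555 | 735 |
| ViT-B | (12, 12, 64) | 768 | 1 only | 799 | 1182 | 1471 |
| ViT-L | (24, 16, 64) | 1024 | none | 1055 | 1681 | 1983 |

*Table 1: Consequences of Thms. 1, 3 and 4.*

ViT-B sits exactly at the threshold, since (1) holds for $g=1$ as soon as a thirteenth layer is added. ViT-L is above it, but about 3% more width restores every function under the within-head constraint. The across-head constraint needs at least 64% more for almost every model of this shape.

### 3.2 What remains open?

Thm. 1(1) is local. Training may end at a model that is not regular, and Thm. 3 shows that some functions are lost at equal width. When $k$ is small compared with $H$, a window of depths between the two parts of Thm. 1 is not decided here.

The lower bounds concern the encoder stack as a map on all token sequences, and the approximation error is not quantified. They do not rule out a good fit on a particular data set. If the feed-forward maps are real-analytic, as with GELU, then analytic continuation does extend them to exact equality on any nonempty open set of inputs of each length up to $2M+1$.

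Rotary position encodings are not covered. Finally, our results separate the two constraints, but they do not explain why either can generalize better than no constraint.

## References

- J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.
- S. Ashkboos et al. SliceGPT: Compress large language models by deleting rows and columns. *ICLR*, 2024.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- E. Carlini, M. V. Catalisano and A. V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra*, 2012.
- A. Dosovitskiy et al. An image is worth 16x16 words: Transformers for image recognition at scale. *ICLR*, 2021.
- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
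- R. D. Guerrero. Directions that don't drift: Stiefel manifold routing for transformer attention. arXiv:2609.19363, 2026.
- P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 1950.
- N. W. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025.
- M. Karbevski and A. Mijoski. Key and value weights are probably all you need. Preprint, 2025.
- L. Kong, Y. Wang and M. Tao. Momentum Stiefel optimizer, with applications to suitably-orthogonal attention, and optimal transport. *ICLR*, 2023. arXiv:2205.14173.
- W. R. Morrow. Multi-head self attention is a parameter identification mechanism. arXiv:2609.01231, 2026.
- V.-H. Tran et al. Equivariant neural functional networks for transformers. *ICLR*, 2025.
- A. Zhang et al. On orthogonality constraints for transformers. *ACL-IJCNLP*, 2021.
- L. Zhang and J. Martens. Orthogonal self-attention. arXiv:2602.05996, 2026.

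## Appendix

We use the following standard facts (Bochnak et al., 1998, Ch. 2). Closures, and images and preimages under semialgebraic maps, of semialgebraic sets are semialgebraic. Taking the closure preserves dimension. If all nonempty fibers of a semialgebraic map have dimension at least $r$, its image has dimension at most that of its domain minus $r$. A semialgebraic subset of a smooth semialgebraic manifold is null or has an interior point. We also use that a nonzero analytic function on a connected manifold is nonzero almost everywhere.

### A Proof of Theorem 5

**Step 1: large inputs.** Write $\hat x:=\Pi x/|\Pi x|$. The increment of every sublayer is bounded, because $\phi$ is bounded and $f$ is continuous. So on the input $\tau Z$ with $\tau\to\infty$, every sublayer sees normalized tokens that converge to $\hat z_t$, provided $\Pi z_t\neq0$.

Take nonzero $x,y\in\mathcal V$ and $Z=(y,\dots,y,x)$, with $a\in\{0,\dots,2M\}$ copies of $y$. The last token of $F(\tau Z)-\tau Z$ converges to
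$$w(x)+\sum_{i=1}^M\frac{a}{a+\exp(-s_i)}\,\hat V_i(\hat y-\hat x),\qquad s_i:=(A_i^\top\hat x+\beta_i)^\top(\hat y-\hat x),\tag{3}$$
where $w(x)$ does not depend on $a$.

A simulator $R_\nu F'_\nu E_\nu$ at finite distance from $F$ has $R_\nu E_\nu=I$, again because increments are bounded. Hence the restriction of $\Pi E_\nu$ to $\mathcal V$ is nonzero. Let $P_\nu$ be its positive multiple with $\|P_\nu\|_F^2=e$, and put
$$q_\nu(x):=|P_\nu x|^2,\qquad A_i^\nu:=P_\nu^\top A'_{\nu,i}P_\nu,\qquad \beta_i^\nu:=P_\nu^\top\beta'_{\nu,i}.$$
The simulator has a limit of the form (3), with other vector coefficients and with exponents
$$s_i^\nu=\big((A_i^{\nu})^\top\tilde x+\beta_i^\nu\big)^\top(\tilde y-\tilde x),\qquad \tilde x:=x/\sqrt{q_\nu(x)}.\tag{4}$$
By uniform convergence, these limits tend to (3) for $a=0,\dots,2M$. Pass to a subsequence along which $q_\nu\to\bar q$. The quadratic form $\bar q$ has trace $e$.

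Call $(x,y)$ *good* if $\bar q$ and all $q_\nu$ are nonzero at $x$ and $y$, and if, at each of the four pairs $(\pm x,\pm y)$, the $s_i$ are distinct and all $\hat V_i(\hat y-\hat x)$ are nonzero. The hypotheses imply that almost every pair is good.

**Step 2: the poles converge.** Fix a good pair. Apply to (3) a linear functional that is nonzero on every $\hat V_i(\hat y-\hat x)$. The result is a rational function $u(a)/v(a)$ in lowest terms, with $\deg u\le M$ and $v=\prod_i(a+\exp(-s_i))$.

The simulators likewise give $u_\nu/v_\nu$, where $\deg u_\nu\le M$ and $v_\nu$ is $\prod_i(a+\exp(-s_i^\nu))$ rescaled to unit coefficient norm. The values $u_\nu(0),\dots,u_\nu(2M)$ are bounded, so $u_\nu$ is bounded.

For any limit point $(\bar u,\bar v)$, the polynomial $\bar uv-u\bar v$ has degree at most $2M$ and has $2M+1$ zeros, so it vanishes. Thus $v$ divides $\bar v\ne0$, and $\bar v$ is a scalar multiple of $v$. By continuity of roots, the multiset $\{s_i^\nu\}$ converges to $\{s_i\}$.

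**Step 3: the matrices converge.** In particular, (4) is bounded in $\nu$ at the four pairs $(\pm x,\pm y)$. Taking sums and differences shows that $x^\top A_i^\nu y$ and $(\beta_i^\nu)^\top y$ are bounded. Good pairs are dense, so $A_i^\nu$ and $\beta_i^\nu$ are bounded.

Pass to a subsequence with limits $\bar A_i,\bar\beta_i$, and define $\bar s_i$ by (4) from $\bar A_i,\bar\beta_i,\bar q$. The multisets $\{\bar s_i\}$ and $\{s_i\}$ agree at all good pairs. By continuity and distinctness, after relabeling we have $\bar s_i=s_i$ for all $i$ on an open set of pairs.

**Step 4: the limit is isometric.** Fix $x$ from this set and $i$ with $\ell:=A_i^\top\hat x+\beta_i\ne0$. For some vector $\bar\ell$ and scalar $\gamma$, we have on an open set of $y$
$$\bar\ell^\top y/\sqrt{\bar q(y)}=\ell^\top y/|y|+\gamma.$$
Squaring shows that $\gamma\,\ell^\top y/|y|$ is a rational function. The polynomial $|y|^2$ is irreducible, so $\gamma=0$. Then $(\bar\ell^\top y)^2|y|^2=(\ell^\top y)^2\bar q(y)$. Hence $|y|^2$ divides $\bar q$, and comparing traces gives $\bar q=|y|^2$.

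Now, for every $i$,
$$\big((\bar A_i-A_i)^\top\hat x+\bar\beta_i-\beta_i\big)^\top(\hat y-\hat x)=0$$
on an open set. An open subset of a sphere lies in no affine hyperplane. Applying this first to $\hat y$ and then to $\hat x$ gives $\bar A_i=A_i$.

Since $P_\nu^\top P_\nu\to I$, the isometries $J_\nu:=P_\nu(P_\nu^\top P_\nu)^{-1/2}$ have the required property. For an exact realization, use a constant sequence. ∎

### B Proofs of Lemma 2, Theorem 1 (Part 2) and Theorem 4

*Proof of Lemma 2.* Restricting to a dense set of parameters does not change the closure, so assume the gains are invertible. Put $S_l:=J^\top D_l'^2J$. The tuples $(S_l)$ form a set of dimension at most
$$L(e+s)+\tbinom e2+e(s-\delta),\tag{5}$$
which is the number of parameters in the gains and in $J$.

Write $D'_lJ=U_l\begin{pmatrix}S_l^{1/2}\\0\end{pmatrix}$ with $U_l$ orthogonal, and absorb $U_l$ in the frames of layer $l$. Then
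$$J^\top A'_{lh}J=S_l^{1/2}\bar Q_{lh}\bar K_{lh}^\top S_l^{1/2},\tag{6}$$
where a bar denotes the top $e$ rows.

Put $m:=gk$. The frames of one group have $2(e+s)m-m(m+1)$ parameters. The products $\bar Q_h\bar K_h^\top$ are invariant under $\mathsf O(s)\times\mathsf O(s)\times\mathsf O(k)^g$. The first two factors act on the bottom rows of $Q_\Gamma$ and $K_\Gamma$, and the last acts on the columns of each pair $(Q_h,K_h)$.

This action is free on the dense open set where both bottom blocks have rank $s$ and each $\bar Q_h$ has rank $k$. So the products of one group form a set of dimension at most
$$2(e+s)m-m(m+1)-s(s-1)-g\tbinom k2=gk(2e-k)-(m-s)(m-s+1)+g\tbinom{k+1}2 .$$
Sum over the $Ln$ groups and add (5). ∎

*Proof of Theorem 1, Part 2.* Almost every transformer has distinct score matrices. If it can be approximated with $s$ spare dimensions, Thm. 5 places its score tuple in one of $M!$ relabeled copies of the closure of $\mathcal A(g,s)$.

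The polynomial map from weights to scores has rank $Mk(2e-k)$ almost everywhere. So if $\operatorname{def}(g,s)>0$, the preimage of these copies has no interior point and is null.

For $s=\delta$ we have $n(gk-\delta)(gk-\delta+1)=d(gk+1-2\delta)$, and therefore
$$\operatorname{def}(g,\delta)=\tfrac d2\,L\big((2g-1)k-1-4\delta\big)-\tbinom e2 .$$
Under (1) this is at least $\frac d2(d-2\delta)-\binom e2>0$.

For $g=H$, condition (1) follows from $(H-1)k\ge3\ge1+2\delta$. If $L(2g-1)\ge H+1$ and $k$ satisfies the stated bound, the left side of (1) is at least
$$(H+1)(k-1-4\delta)=d+k-(H+1)(1+4\delta)\ge d-2\delta.\qquad∎$$

*Proof of Theorem 4.* For Stiefel frames $Q,K$, every tangent vector at $QK^\top$ to the rank-$k$ matrices is a Stiefel variation plus $QZK^\top$ with $Z$ symmetric. So on $1$-orthogonal weights, the map to scores has rank at least $Mk(2e-k)-M\binom{k+1}2$ almost everywhere.

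We may assume $s\le gk$. For both classes of models, the previous argument shows that the approximable ones form a null set unless $\operatorname{def}(g,s)\le M\binom{k+1}2$. That inequality implies
$$n(gk-s)^2\le d(k+1)+2d+\frac1L\Big(\frac{d^2}2+dgk\Big).$$
Divide by $n(gk)^2=dgk$ and take square roots. ∎

### C Proof of Lemma 3

We build the frames one coordinate at a time. This requires an order of the heads that never creates too many equations at once.

**Lemma 4 (Schedule).** Let $H=ng$ and $L(2g-1)\le H$. There are $L$ partitions of $\{0,\dots,H-1\}$ into classes of size $g$ such that
$$2\sum_{l=1}^L\rho_l(p)\le p\qquad\text{for all }p,$$
where $\rho_l(p)$ is the number of smaller elements in the class of $p$ in partition $l$.

*Proof.* The case $g=1$ is trivial, so let $g\ge2$. Write $p=jn+r$, with row $0\le j<g$ and position $0\le r<n$.

For the first $\min(L,\lfloor n/2\rfloor)$ partitions, classify by $r$, so that $\rho(p)=j$. This leaves an allowance of at least $r$ at $p$, and at least $r+j$ if $n$ is odd.

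Suppose $L':=L-\lfloor n/2\rfloor\ge1$ partitions remain. The hypothesis gives $2L'(2g-1)\le n$ for even $n$, and $(2L'-1)(2g-1)\le n$ for odd $n$. Since
$$(2L'-1)(2g-1)=2L'g+2(L'-1)(g-1)-1,$$
one of the following two cases holds.

*Case $2L'g\le n$.* Use the following partition $L'$ times. In each row, split the first $2L'g$ positions according to $r\bmod 2L'$, so that $\rho(p)=\lfloor r/(2L')\rfloor$. Classify the other elements by $r$, so that $\rho(p)=j<g\le r/(2L')$. In both situations $2L'\rho(p)\le r$.

*Case $L'=1$ and $n=2g-1$.* The even positions of each row form a class, on which $2\rho(p)=r$. For $1\le j<g$, the odd positions of row $j$ form a class together with position $2j-1$ of row $0$. On it, $\rho(p)=0$ in row $0$, and $2\rho(p)=r+1\le r+j$ in row $j$. ∎

**Ordering the columns.** In layer $l$, number the heads so that the groups are the classes of partition $l$. List the $d$ columns of the layer so that column $\alpha\in\{0,\dots,k-1\}$ of head $p$ has index $m=\alpha H+p+1$.

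Write $q_i,\kappa_i$ for the query and key columns with index $i$, suppressing the layer. The scalar entries of (2) are the functionals
$$\begin{aligned}&q_i^\top Y_lq_j+\kappa_i^\top Y_l\kappa_j&&(i\le j\text{ in one head}),\\&q_i^\top Y_lq_j,\quad\kappa_i^\top Y_l\kappa_j&&(i<j\text{ in different heads of one group}).\end{aligned}\tag{7}$$
Over all layers, the number of these with $i<j=m$ is
$$\sum_l\big(\alpha(2g-1)+2\rho_l(p)\big)\le\alpha H+p=m-1.\tag{8}$$

**Induction.** Let $\mathcal C_m$ be the set of choices in $\mathbb R^m$ for the first $m$ query and key columns of every layer, with the queries of each group orthonormal and likewise the keys. It is a product of Stiefel manifolds. We require square factors to have determinant one, which makes $\mathcal C_m$ connected. A full-rank condition that holds at one point of $\mathcal C_m$ therefore holds almost everywhere on it.

We claim that the functionals (7) with $j\le m$, acting on $m\times m$ matrices $X,\Delta_l$, are independent almost everywhere on $\mathcal C_m$. For $m=1$ they are $2(X+\Delta_l)$, which are independent.

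For $m\ge2$, extend a point of $\mathcal C_{m-1}$ by setting $q_m=\kappa_m=\mathbf e_m$ in every layer. The result lies in $\mathcal C_m$. The functionals now fall into three families, which involve disjoint sets of variables:

- those with $j<m$, which are independent almost everywhere by induction;
- those with $i=j=m$, namely $2(X+\Delta_l)_{mm}$, which are independent;
- those with $i<j=m$, which pair $(X_{1m},\dots,X_{m-1,m})$ with vectors of the form $q_i+\kappa_i$, $q_i$ or $\kappa_i$.

By (8), the last family involves at most $m-1$ vectors. They are independent at one point of $\mathcal C_{m-1}$: set $q_i=\kappa_i$ when $i$ is in the same head as $m$, and use distinct coordinate vectors for the distinct members of the family.

The determinant condition causes no difficulty here. If the group of $m$ in some layer contains all $m-1$ earlier columns, then (8) forces them into the head of $m$ and leaves no vectors from other layers. In that case take $q_i=\kappa_i=\mathbf e_i$.

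So all three families are independent at almost every point of $\mathcal C_{m-1}$. This gives one point of $\mathcal C_m$ where the claim holds, which completes the induction. The case $m=d$ is the lemma, because $g<H$ and so no factor of $\mathcal C_d$ is square. ∎

### D Proof of Theorem 1 (Part 1)

Let $O$ range over the orthogonal matrices that commute with $\Pi$, and put $T_l:=D_lO|_{\mathcal V}$. Consider the map
$$\Phi:(O,D,Q,K)\mapsto\big(T_l^\top Q_{lh}K_{lh}^\top T_l\big)_{l,h}$$
on $g$-orthogonal weights. We will find one point with $O=I$, invertible gains and rank-$k$ scores at which $\Phi$ is a submersion into the manifold of tuples of rank-$k$ operators on $\mathcal V$.

This suffices. The manifold of weights is connected because $g<H$, so the same properties then hold at almost every $\theta_0$. A local section of $\Phi$ followed by Lemma 1 gives the smooth map required for regularity.

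**The point.** Take all $D_l$ equal to one matrix $D$ with distinct positive diagonal entries, and put $T:=D|_{\mathcal V}$. Take frames as in Lemma 3 for which all $T^\top Q_{lh}$ and $T^\top K_{lh}$ have rank $k$. Every tangent vector at the score tuple is then produced by some unconstrained variation $(\dot Q,\dot K)$.

**Removing the normal components.** By Lemma 3, there are $Y_l=X+\Delta_l$ and symmetric $k\times k$ matrices $Z_{lh}$ such that, for every group $\Gamma$ in layer $l$,
$$Q_\Gamma^\top Y_lQ_\Gamma+Z_\Gamma=\operatorname{sym}(Q_\Gamma^\top\dot Q_\Gamma),\qquad K_\Gamma^\top Y_lK_\Gamma-Z_\Gamma=\operatorname{sym}(K_\Gamma^\top\dot K_\Gamma).$$
Here $Z_\Gamma$ is block diagonal with blocks $Z_{lh}$. Indeed, eliminating $Z_\Gamma$ leaves exactly the quantities (2) to be prescribed.

These equations say that
$$\dot Q_\Gamma-Y_lQ_\Gamma-Q_\Gamma Z_\Gamma\qquad\text{and}\qquad\dot K_\Gamma-Y_lK_\Gamma+K_\Gamma Z_\Gamma$$
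are tangent to the Stiefel manifolds. The two $Z$ terms cancel in the variation of each score. It remains to produce the effect of the variation $\dot T_l=XT+\Delta_lT$. The second term is a variation of the gain of layer $l$.

**Producing $XT$.** The map $(O,D)\mapsto T^\top T$ is a submersion into the symmetric operators on $\mathcal V$ at our point. To see this, it is enough that $T^\top T$ has simple eigenvalues which $D$ can move independently, since $O$ then supplies the remaining directions.

For RMSNorm this is clear. For LayerNorm, put $\chi(t):=\det(t-D^2)$. By Cramer's rule, the characteristic polynomial of $T^\top T$ is
$$\chi(t)\,\mathbf 1^\top(t-D^2)^{-1}\mathbf 1/d=\chi'(t)/d.$$
Its roots are simple by Rolle's theorem. They move independently, because simple roots are local coordinates for monic polynomials and $\chi\mapsto\chi'/d$ is a surjective affine map.

So some variation $\dot T$ of $(O,D)$ changes $T^\top T$ in the same way as $XT$ does. Then $T^\top(XT-\dot T)$ is skew. Since $T$ is injective, $XT-\dot T=WT$ for a skew matrix $W$. The effect of $WT$ on the scores is that of the Stiefel variation $(W^\top Q,W^\top K)$. Hence $\Phi$ is a submersion. ∎

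### E Proof of Theorem 2

For almost all weights, $\hat Q:=[\hat Q_1\cdots\hat Q_H]$ is invertible. Define $\hat K$ likewise, and let $B_{jh}$ be the $k\times k$ blocks of $B:=\hat Q^{-1}\hat K$. It suffices to find $G_h\succ0$ with
$$G_h^{-1}=\sum_jB_{jh}^\top G_jB_{jh}\qquad\text{for all }h.\tag{9}$$
Indeed, write $\hat Q\operatorname{diag}(G_h^{-1})\hat Q^\top=T^\top T$ with $T=D'O$, using the spectral theorem. Put
$$Q'_h:=T^{-\top}\hat Q_hG_h^{-1/2},\qquad K'_h:=T^{-\top}\hat K_hG_h^{1/2}.$$
Then $[Q_1'\cdots Q_H']$ is orthogonal, $K_h'^\top K'_h=I$ by (9), and $T^\top Q'_hK_h'^\top T=A_h$. So Lemma 1 applies.

**A regularized equation.** For $\eta>0$, Brouwer's theorem on $\{0\preceq G_h\preceq I/\eta\}$ gives a solution of
$$G_h=\Big(\eta I+\sum_jB_{jh}^\top G_jB_{jh}\Big)^{-1}.$$
If these solutions are bounded along a sequence $\eta\to0$, a limit point solves (9).

Otherwise $\lambda:=\max_h\|G_h\|\to\infty$. Along a subsequence, $G_h/\lambda$ and $G_h^{-1}/\lambda$ converge. Let $U_h$ and $W_h$ be the ranges of the two limits. Then $U_h\perp W_h$, some $U_h$ is nonzero, and
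$$W_h=\sum_jB_{jh}^\top U_j.$$
The inequality $B_{jh}^\top G_jB_{jh}\preceq G_h^{-1}$ is equivalent to $B_{jh}G_hB_{jh}^\top\preceq G_j^{-1}$, so we also have $B_{jh}U_h\subset W_j$.

**Such subspaces exist only for a null set of $B$.** Put $u_h:=\dim U_h$ and $v_h:=\dim W_h^\perp\ge u_h$, with sums $u\ge1$ and $v$. The formula for $W_h$ gives $k-v_h\le u$.

As a bilinear form, $B_{jh}$ vanishes on $W_j^\perp\times U_h$ and on $U_j\times W_h^\perp$. These are $v_ju_h+u_jv_h-u_ju_h$ independent linear conditions, or $2uv-u^2$ over all blocks. The flags $U_h\subset W_h^\perp$ depend on
$$\sum_h\big[v_h(k-v_h)+u_h(v_h-u_h)\big]\le uv+u(v-u)=2uv-u^2$$
parameters. So the matrices $B$ that admit such flags form a null set unless equality holds.

Suppose equality holds. Then $k-v_h=u$ whenever $v_h>0$. Hence $u<k$, so every $v_h$ is positive and equals $k-u$.

Equality also forces $u_h=u$ whenever $v_h>u_h$. If this happened for some $h$, any $j\ne h$ would have $u_j=0<v_j$, and therefore $u_j=u$, a contradiction. So $u_h=k-u$ for all $h$. This gives $k=(H+1)(k-u)$, which the hypothesis excludes. ∎

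### F Proof of Theorem 3

**Upper bounds.** Choose an isometry $E:\mathbb R^d\to\mathbb R^{e+s}$ with $\Pi E=E\Pi$. Let the $s$ columns of $N$ be an orthonormal basis of $(E\mathcal V)^\perp$. Set all gains to $\lambda I$ with $\lambda$ large.

If $I-\lambda^{-2}\hat Q_\Gamma^\top\hat Q_\Gamma=C^\top C$ for a matrix $C$ with $s$ rows, then
$$Q'_\Gamma:=\lambda^{-1}E\hat Q_\Gamma+NC$$
has orthonormal columns and satisfies $E^\top\hat Q'_\Gamma=\hat Q_\Gamma$. The same holds for keys. Such a $C$ always exists when $s=gk$, so Lemma 1 gives $s^*(g)\le gk$.

For $g=1$, we first refactor each score matrix. Write $A=U\Sigma W^\top$, where $U$ and $W$ have $k$ orthonormal columns in $\mathcal V$, the singular values are nonincreasing, and $\operatorname{range}W\supset\operatorname{range}\hat K$. Choose the columns of $W$ that belong to zero singular values so that all but the last are orthogonal to $\beta$.

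Factor $\Sigma/\lambda^2=\Sigma_1\Sigma_2$, where $\Sigma_2$ keeps the first $\lfloor k/2\rfloor$ diagonal entries, $\Sigma_1$ keeps the others, and all remaining diagonal entries are one. Use $\lambda U\Sigma_1$ and $\lambda W\Sigma_2$ in place of $\hat Q$ and $\hat K$. Both $I-\Sigma_1^2$ and $I-\Sigma_2^2$ are positive semidefinite of rank at most $\lceil k/2\rceil$, and $\beta\in\operatorname{range}(W\Sigma_2)$. Hence $s^*(1)\le\lceil k/2\rceil$.

**Lower bounds.** Choose matrices $B_1,\dots,B_{H-1},K$, each with $k$ columns in $\mathcal V$, such that $[B_1\cdots B_{H-1}]$ and $K$ have full column rank and all the columns together span $\mathcal V$. For small $\eta>0$, take a transformer with active heads and score matrices
$$A_i=\eta^i\Big(\sum_{j=1}^{H-1}i^{\,j-1}B_j\Big)K^\top,\qquad i=1,\dots,M.$$
These are distinct and have rank $k$. By the invertibility of Vandermonde matrices, any $H$ of them have two properties:

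- (a) their row and column spaces together span $\mathcal V$;
- (b) the one with the largest index is a linear combination of the others, with coefficients whose absolute values sum to less than one.

Suppose a $g$-orthogonal simulator with $s$ spare dimensions realizes this transformer. Fix one of its layers. By Thm. 5, some $H$ of the $A_i$ equal $T^\top Q'_hK_h'^\top T$, with $T=D'J$. By (a), $T$ is injective, so $\ker T^\top$ has dimension $s$.

Each $T^\top K'_h$ has the same range as $K$. So for a group $\Gamma$, the matrix $T^\top K'_\Gamma$ has rank $k$. Its rank is also at least $gk-s$, which gives $s\ge(g-1)k$.

Finally, suppose $2s<k$. As in (6), with $S=T^\top T$, each of these $H$ matrices satisfies
$$S^{-1/2}A_iS^{-1/2}=\bar Q_h\bar K_h^\top .$$
Some unit vector $z\in\mathbb R^k$ is annihilated by the bottom $s$ rows of both frames. The contraction $\bar Q_h\bar K_h^\top$ then maps the unit vector $\bar K_hz$ to the unit vector $\bar Q_hz$. So all $H$ matrices $S^{-1/2}A_iS^{-1/2}$ have operator norm exactly one, which contradicts (b). Hence $s^*(1)\ge\lceil k/2\rceil$. ∎
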